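# Lossless Compressive Learning of Gaussian Mixtures with Adaptive Nyström Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive learning replaces a dataset by one average of features, the sketch, and fits a model to it. We ask whether adapting the features to the data can make this compression statistically lossless. We prove that it can for mixtures of $k$ Gaussians in $\mathbb R^d$ with known covariance and weights at least $w$, with no separation between the means and no bound on their norms. Fix $t\ge1$ and let $n$ exceed a suitable polynomial in $kd/w$. A subsample of size $n^{1/t}$, together with a Nyström sketch of size $(2kd)^{O(t)}$ designed from it, is an approximately sufficient statistic for $n$ samples. Moment matching then reproduces the log-likelihood and has excess risk $O(kd\log n/n)$. A lower bound valid for all additive sketches shows that the exponent $O(t)$ is optimal, and that data-independent sketches need $n/d^{3+o(1)}$ bits to reach the same accuracy.

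## 1 INTRODUCTION

Averaging a feature map is a convenient way to summarize a large dataset: it takes one pass, and summaries computed on different machines can be added. Compressive learning (Gribonval et al. 2021a) fits a model using only such an average. The features are usually drawn independently of the data. Chatalic et al. (2022) proposed to adapt them to the data through a Nyström approximation, and observed that smaller sketches then suffice. Their risk bound rests on a compatibility assumption between the model and the data distribution, whose verification they left open. Their work raises two basic questions. Can a small adaptive sketch retain all the statistical information in the dataset? Is adaptivity needed for this?

We answer both questions positively for Gaussian modeling. We use the Nyström formula, the greedy landmark rule and the least-squares decoder of Chatalic et al. (2022), but with a kernel learned from a subsample and with landmarks that are distributions. For $n$ samples and a subsample of size $n_0$, we show that the sketch size $m$ needed for near-minimax accuracy obeys

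$$\log m\cdot\log n_0\asymp\log d\cdot\log n$$

in the ranges specified in Section 5. Redesigning the features $O(\log\log n)$ times during the pass makes both $m$ and $n_0$ polynomial in $kd/w$, independently of $n$. Our results concern the information in the sketch for a well-specified model, and we make no claim on running time.

Section 2 presents the problem and earlier work, and Section 3 defines the sketch. Upper bounds are stated in Section 4 and lower bounds in Section 5. All proofs are in the appendices.

## 2 FROM SEPARATED MIXTURES TO LOSSLESS SKETCHES

### 2.1 Gaussian modeling

After whitening, the known covariance is the identity. We write $\gamma$, $\gamma_\theta$ and $\gamma^{(v)}$ for the densities of $\mathcal N(0,I)$, $\mathcal N(\theta,I)$ and $\mathcal N(0,vI)$ on $\mathbb R^d$. We identify distributions with their densities and write $pf=\int f\,dp$. For $0<w\le1$ the model is

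$$\mathfrak S=\Big\{\sum_{i=1}^{k'}\alpha_i\gamma_{\theta_i}\ :\ k'\le k,\ \theta_i\in\mathbb R^d,\ \alpha_i\ge w,\ \sum_i\alpha_i=1\Big\}.$$

The means may coincide or be arbitrarily far apart. The data $x_1,\dots,x_n$ are i.i.d. from $\pi\in\mathfrak S$, with empirical distribution $\pi_n$. The risk is $\mathcal R(\pi,p)=-\pi\log p$, so the excess risk of $p$ is $\mathrm{KL}(\pi\|p)$. With access to all the data and $w\le 1/k$, the minimax $L^1$ error is $\sqrt{kd/n}$ up to logarithms (Suresh et al. 2014; Ashtiani et al. 2020).

### 2.2 Learning from a sketch

A feature map $\Phi_m:\mathbb R^d\to\mathbb R^m$ defines the operator $\mathcal A_m(p)=p\Phi_m$ and the sketch $\tilde{\mathbf s}=\mathcal A_m(\pi_n)$. In place of the empirical risk, one minimizes

$$Q(p)=\tfrac12\|\mathcal A_m(p)-\tilde{\mathbf s}\|^2. \tag{1}$$

**Data-independent features** For bounded means, Gribonval et al. (2021b) prove guarantees with $\tilde O(k^2d)$ random Fourier features at separation of order $\sqrt{d\log k}$. At separation $\sqrt{\log k}$ their sketch size is exponential in $d$. See also Belhadji and Gribonval (2024). Without separation, Doss et al. (2023) show that the first $2k-1$ moment tensors control the Hellinger distance between mixtures with bounded means, up to constants depending on $k$. These tensors have $d^{\Theta(k)}$ entries.

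**Data-dependent features** In a regular parametric model, the average score at a pilot estimate is asymptotically sufficient (Le Cam 1986). Jordan et al. (2019) use a related expansion for distributed inference. Our design borrows this two-stage idea. The classical argument needs a nondegenerate Fisher information, which fails for overlapping mixtures: their parameters may only be estimable at rate $n^{-1/(4k-2)}$ (Doss et al. 2023).

## 3 NYSTRÖM FEATURES WITH A LEARNED KERNEL

### 3.1 The kernel

We set aside an independent subsample of size $n_0\le n$ and put $\varepsilon=n_0^{-1/3}$. From the subsample we compute a pilot $p_0\in\mathfrak S$, and define

$$\mathfrak S_0=\{p\in\mathfrak S:\|p-p_0\|_1\le\varepsilon\},\qquad \bar p(x)=\sup_{p\in\mathfrak S_0}p(x),\qquad \kappa(p,q)=\int\frac{pq}{\bar p}.$$

Thus $\kappa$ is the inner product of $\mathcal F=L^2(dx/\bar p)$. Formally, $\kappa(p,\delta_x)=p(x)/\bar p(x)$.

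### 3.2 The feature map

We select landmarks $p_1,\dots,p_m\in\mathfrak S_0$ greedily. Each one maximizes the distance in $\mathcal F$ to the span of its predecessors, and we stop early if this distance is zero. With $\mathbf K_m=[\kappa(p_i,p_j)]_{i,j}$, the Nyström features (Williams and Seeger 2001) are

$$\Phi_m(x)=\mathbf K_m^{-1/2}\big[p_j(x)/\bar p(x)\big]_{1\le j\le m}. \tag{2}$$

Let $P_m$ be the orthogonal projection of $\mathcal F$ onto the span of the landmarks. The coordinates of $\bar p\,\Phi_m$ form an orthonormal basis of this span. Hence, for $f\in\mathcal F$ and $p\in\mathfrak S_0$,

$$\|\mathcal A_m(f)\|=\|P_mf\|_{\mathcal F},\qquad \langle\mathcal A_m(f),\Phi_m(x)\rangle=\frac{P_mf(x)}{\bar p(x)},\qquad p\|\Phi_m\|^2\le m. \tag{3}$$

---

**Algorithm 3.1:** Lossless compressive learning

1. Compute $p_0$ from the subsample.
2. Select the landmarks greedily in $\mathfrak S_0$.
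3. Average the features (2) over $x_1,\dots,x_n$.
4. Return $\hat\pi\in\arg\min_{p\in\mathfrak S_0}Q(p)$.

---

Once a rule for ties is fixed, the feature map is determined by $p_0$, $\varepsilon$ and $m$, that is, by $O(kd)$ numbers.

## 4 THEORETICAL ANALYSIS

### 4.1 Setting and assumptions

The letters $C,c$ denote positive absolute constants that may change between occurrences. The absolute constant $c_0$ comes from Proposition 4.1 below, and $C_0$ is a sufficiently large absolute constant. We put

$$L=\frac{2kd}{w},\qquad D=kd\log n,\qquad t=\frac{\log n}{\log n_0},\qquad J=\Big\lceil\frac{120\,t}{c_0}\Big\rceil,\qquad m=2(2kd)^J.$$

**Assumption 1.** *The subsample size satisfies $n_0\ge L^{C_0}$.*

This implies $3(2kd)^J\le n$. It also provides a pilot. Ashtiani et al. (2020) learn any mixture of $k$ axis-aligned Gaussians to $L^1$ error $\epsilon$, with probability $1-\delta$, from $kd\,\epsilon^{-2}\operatorname{polylog}(kd/\epsilon\delta)$ samples. We run their estimator with $\epsilon=\varepsilon/2$ and take for $p_0$ an element of $\mathfrak S$ within $\varepsilon/2$ of its output, if there is one. Then $\pi\in\mathfrak S_0$ with probability at least $1-1/n_0$.

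### 4.2 Main result

**Theorem 4.1 (Main result):** *Let $\pi\in\mathfrak S$ and run Algorithm 3.1 under Assumption 1, with $m=(2kd)^{O(t)}$ as above.*

*(a) With probability at least $1-C/n_0$, we have $\|\hat\pi-\pi\|_1\le C\sqrt{D/n}$.*

*Suppose moreover that $n_0\ge L^{C_0t^4}$. Then the following hold with $\zeta=n_0^{-c/t^2}\le1/2$.*

*(b) The sketch is nearly isometric for the excess risk: for all $p,q\in\mathfrak S_0$,*

$$\big|\tfrac12\|\mathcal A_m(p-q)\|^2-\mathrm{KL}(p\|q)\big|\le\zeta\,\mathrm{KL}(p\|q)+n^{-2}.$$

*(c) With probability at least $1-C/n_0$, we have $\mathrm{KL}(\pi\|\hat\pi)\le CD/n$ and, for all $p\in\mathfrak S_0$,*

$$\big|[\mathcal R(\pi_n,p)-\mathcal R(\pi_n,\pi)]-[Q(p)-Q(\pi)]\big|\le\zeta\big(\mathrm{KL}(\pi\|p)+1/n\big).$$

*On the same event, the total log-likelihood $\sum_i\log\hat\pi(x_i)$ is within $\zeta$ of its maximum over $\mathfrak S_0$.*

*(d) The subsample and the sketch are approximately sufficient. For every prior on $\mathfrak S$, they determine a distribution whose expected total variation distance to the posterior given all the data is at most $\zeta+C/n_0$.*

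The sketch in (d) does not depend on the prior. It can therefore be reused for any Bayesian decision problem with bounded loss, such as estimating the means or choosing the number of components.

The subsample can also be made independent of $n$, and the sketch can be shortened at a cost in risk.

**Corollary 4.1:**

*(a) Let $n\ge L^{32C_0}$. There is a one-pass procedure on $n+O(\sqrt n)$ samples that uses a subsample of size $L^{O(1)}$ and then $O(\log\log n)$ successive sketches of size $(2kd)^{O(1)}$. With probability at least $1-L^{-10}$, its last sketch and its output satisfy the conclusions of Theorem 4.1(a)–(c), with $\zeta=n^{-c}$.*

*(b) Let $n_0\ge L^{C_0t^4}$. A Gaussian projection of $\Phi_m$ to $O(kd\log n)$ coordinates gives excess risk at most $(2kd)^{O(t)}/(\delta n)$, with probability at least $1-\delta-C/n_0$.*

### 4.3 Idea of the proof

The following fact takes the place of a compatibility assumption. A polynomially small ball of the model is approximately linear to every order, however singular its center.

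**Proposition 4.1:** *There is an absolute constant $c_0\in(0,1)$ such that, under Assumption 1, the following holds for every $p_0\in\mathfrak S$ and $j\ge1$. There are a subspace $E_j\subset L^1$ and a function $H_j\ge0$ with*

$$\dim E_j\le(2kd)^j,\qquad \|H_j\|_1\le\varepsilon^{c_0j},$$

*such that each $p\in\mathfrak S_0$ satisfies $|p-e_p|\le H_j$ almost everywhere for some $e_p\in E_j$.*

A Taylor expansion around the means of $p_0$ does not give this bound, because very close mixtures can have quite different means. We instead show that each component $\gamma_\theta$ of $p$ solves an equation $\gamma_\theta=b+R\gamma_\theta$. Here $b$ lies in the span of the components of $p_0$, and $R$ is a small combination of $kd$ fixed operators. The Neumann series for this equation gives $E_j$.

Part (a) of the theorem then follows from the theory of greedy approximation and Bernstein's inequality. For parts (b)–(d) we also show that all densities in $\mathfrak S_0$ have ratios close to one, outside a set too small to contain any of the $n$ samples. The smallness of $R$ and this ratio bound both come from analytic continuation in the variance, which avoids any exponential dependence on $d$.

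## 5 LOWER BOUNDS

A *scheme with budget $(n_0,B)$*, where $n_0,B\ge1$, operates as follows. From the subsample and a random seed, it chooses an abelian group with at most $2^B$ elements and a measurable map $\Phi$ from $\mathbb R^d$ to this group. It then outputs any function of the subsample, the seed and $\sum_{i\le n}\Phi(x_i)$.

This covers all sketches whose features have finite precision, with no regularity condition on the features or the decoder. Algorithm 3.1 can be run with $B=O(m\log n)$ (Appendix C).

**Theorem 5.1:** *Let $d\ge2$, $2\le\ell<k$, $\ell w\le\alpha\le1/2$ and $\Lambda\ge1$. Assume that*

$$n\ge(\Lambda/\alpha)^2\big[C\ell^2(\alpha\sqrt{n_0}+\log n)\big]^\ell. \tag{4}$$

*If a scheme has $L^1$ error at most $\Lambda/\sqrt n$ with probability at least $2/3$ for every $\pi\in\mathfrak S$, then*

$$B\ge\Lambda^{-6}(C\log n)^{-3\ell}\min(n,d^{\ell/2}).$$

By Pinsker's inequality the theorem also applies to the excess risk. In the first three consequences below, $d\to\infty$, the integer $a\ge3$ is fixed, and $\Lambda=d^{1/2+o(1)}$ is the accuracy of Theorem 4.1.

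- **The exponent is optimal.** Fix an integer $t\ge2$. Take $n_0=d^a$, $n=n_0^t$, $k=2t$, $w=1/(4t)$, $\ell=2t-1$ and $\alpha=1/2$. Then $B\ge d^{\,t-7/2-o(1)}$.
- **Adaptivity is necessary.** Take $n=d^a$, $\ell=2a$, $k=\ell+1$, $\alpha=1/2$, $w=\alpha/\ell$ and $n_0=1$. Every data-independent sketch needs $B\ge n/d^{3+o(1)}$. Corollary 4.1(a) uses $d^{O(1)}$ bits per sketch, with an exponent independent of $a$.
- **A bound on the weights is necessary.** In the previous example take instead $n_0=n/d^2$, $\alpha=1/(2\sqrt{n_0})$ and $w=\alpha/\ell$. The same bound on $B$ holds despite the large subsample.
- **The optimal total size.** Let $k=d$ be large, $w=1/d$ and $d^C\le n\le\exp(d^{1/20})$. The least $n_0+B$ that gives the accuracy of Theorem 4.1(a) is $\exp\big(\Theta(\sqrt{\log d\log n})\big)$. For the upper bound, take $\log n_0\approx\sqrt{\log d\log n}$. For the lower bound, take $\alpha=1/2$, $\Lambda^2=d^3$ and $\ell=\lfloor\sqrt{\log n/\log d}\rfloor$. Either $n_0>d^\ell$, or (4) holds and $B\ge d^{\ell/5}$.

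## 6 CONCLUSION AND PERSPECTIVES

Adaptive features make compressive Gaussian modeling statistically lossless at polynomial size and without separation, whereas data-independent features allow almost no compression at the same accuracy. It remains open whether the kernel, the landmarks and the decoder can be computed efficiently. Unknown covariances and misspecified models are also not covered by our proof.

## References

Ashtiani, H., S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian and Y. Plan (2020). Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *J. ACM*. arXiv:1710.05209.

Awerbuch, B. and R. Kleinberg (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*

Belhadji, A. and R. Gribonval (2024). Revisiting RIP guarantees for sketching operators on mixture models. *JMLR*. arXiv:2312.05573.

Chatalic, A., L. Carratino, E. De Vito and L. Rosasco (2022). Mean Nyström embeddings for adaptive compressive learning. *AISTATS*.

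DeVore, R., G. Petrova and P. Wojtaszczyk (2013). Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.* arXiv:1204.2290.

Diakonikolas, I. and D. Kane (2020). Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*.

Diakonikolas, I., D. Kane and A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Doss, N., Y. Wu, P. Yang and H. Zhou (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* arXiv:2002.05818.

Gribonval, R., G. Blanchard, N. Keriven and Y. Traonmilin (2021a). Compressive statistical learning with random feature moments. *Math. Stat. Learn.*

Gribonval, R., G. Blanchard, N. Keriven and Y. Traonmilin (2021b). Statistical learning guarantees for compressive clustering and compressive mixture modeling. *Math. Stat. Learn.*

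Jordan, M., J. Lee and Y. Yang (2019). Communication-efficient distributed statistical inference. *JASA*.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.*

Steinke, T. and L. Zakynthinou (2020). Reasoning about generalization via conditional mutual information. *COLT*.

Suresh, A. T., A. Orlitsky, J. Acharya and A. Jafarpour (2014). Near-optimal-sample estimators for spherical Gaussian mixtures. *NeurIPS*.

Williams, C. and M. Seeger (2001). Using the Nyström method to speed up kernel machines. *NeurIPS*.

# Supplementary Material

In Appendices A, B and D, the symbol $\pi$ denotes the usual constant.

## A ANALYTIC CONTINUATION IN THE VARIANCE

We start with a form of the classical two-constants theorem. Let $\Sigma=\{\varphi\in\mathbb C:|\arg\varphi|\le\pi/6,\ |\varphi|\le2\}$.

**Lemma A.1:** *For each $s\in(0,1]$ there is a probability measure $\mu_s$ on $(0,s]$ with the following property. Let $f$ be entire and $\tau\le1\le M$. If $|f|\le M$ on $\Sigma$ and $\mu_s\{|f|\le\tau\}\ge1/2$, then $|f(\pi/2)|\le M\tau^{s^3/20}$.*

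**Proof of Lemma A.1:** Let $\omega$ be the harmonic measure at $\pi/2$ of the interior of $\Sigma$ slit along $(0,s]$. The map $\psi(\varphi)=(\varphi/2)^3/(1-(\varphi/2)^6)$ sends the open sector conformally onto the right half-plane. The map $\sqrt{\psi^2-\psi(s)^2}$ does the same for the slit sector, and sends the slit to $[-i\psi(s),i\psi(s)]$. Since $\psi(\pi/2)<0.64$,

$$\omega((0,s])=\frac2\pi\arcsin\frac{\psi(s)}{\psi(\pi/2)}\ge\frac{s^3}{10}.$$

Let $\mu_s$ be the normalized restriction of $\omega$ to the slit. The claim follows from $\log|f(\pi/2)|\le\int\log|f|\,d\omega$. ∎

Now let $\rho=\sum_b\rho_b\delta_{\theta_b}$ have at most $2k$ terms, with $\sum_b|\rho_b|\le2$ and $\|\rho*\gamma\|_1\le\eta\le1$. Fix an index $a$, put $u_b=\theta_b-\theta_a$, and define

$$F_a(\lambda,z)=\sum_b\rho_b\,e^{\lambda\langle z,u_b\rangle-\lambda^2|u_b|^2/2},\qquad g(z)=\max_{b:\,u_b\ne0}\frac{|\langle z,u_b\rangle|}{|u_b|},$$

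where an empty maximum is zero. For $\lambda>0$, the value $F_a(\lambda,z)$ is the ratio of $\rho*\gamma^{(1/\lambda^2)}$ to $\delta_{\theta_a}*\gamma^{(1/\lambda^2)}$ at the point $\theta_a+z/\lambda$. Gaussian convolution contracts $L^1$. Hence, for $Z\sim\gamma$,

$$\mathbf E|F_a(\lambda,Z)|\le\eta\quad(0<\lambda\le1),\qquad \mathbf P(g(Z)>x)\le4ke^{-x^2/2}. \tag{5}$$

**Lemma A.2:** *For such a measure, $\|\rho*\gamma^{(1/4)}\|_1\le Ck^2\eta^c$.*

**Proof of Lemma A.2:** If $|\arg\lambda|\le\pi/6$, then $\operatorname{Re}\lambda^2\ge|\lambda|^2/2$, and so $|F_a(\lambda,z)|\le2e^{g(z)^2}$. Put $f(\varphi)=F_a(4\varphi/\pi,Z)$, $s=\pi/4$ and $\sigma=s^3/20$. By (5) and Markov's inequality, outside an event of probability $2\eta^{1/2}+4k\eta^{\sigma/8}$ we have

$$\mu_s\{|f|\le\eta^{1/2}\}\ge\tfrac12\qquad\text{and}\qquad e^{g(Z)^2}\le\eta^{-\sigma/4}.$$

Lemma A.1 then gives $|F_a(2,Z)|\le2\eta^{\sigma/4}$.

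When $\theta_a+z/2$ lies in the Voronoi cell of $\theta_a$, we always have $|F_a(2,z)|\le2$. The integral of $|\rho*\gamma^{(1/4)}|$ over this cell is therefore at most $\mathbf E\min(2,|F_a(2,Z)|)\le Ck\eta^{\sigma/8}$. Sum over the cells. ∎

The next lemma controls likelihood ratios far into the tails.

**Lemma A.3:** *Let $p,q\in\mathfrak S$ satisfy $\|p-q\|_1\le\eta$. Let $r\ge2$ and assume $\log(1/\eta)\ge Cr^4\log L$. Then*

$$q\big\{|p/q-1|>\eta^{1/(80r^2)}\big\}\le\eta^{r/10}.$$

**Proof of Lemma A.3:** Let $\rho$ be the difference of the two mixing measures, with one term for each component. Fix $a$, and let $\theta_a+z$ lie in the Voronoi cell of $\theta_a$. Then $\tau_b:=|u_b|^2/2-\langle z,u_b\rangle\ge0$ for all $b$. For $z'\in\mathbb R^d$ define

$$f(\varphi)=F_a(\sin\varphi,\,z\sin\varphi+z'\cos\varphi)=\sum_b\rho_b\,e^{-\tau_b\sin^2\varphi+\sin\varphi\cos\varphi\,\langle z',u_b\rangle}.$$

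We want to bound $f(\pi/2)=F_a(1,z)$.

*A bound on the sector.* For $\varphi=x+iy\in\Sigma\setminus\{0\}$ we have $|\cot x\tanh y|\le|y|/x$, because $|x\cot x|\le1$ on $(0,2]$. Thus $|\arg\sin\varphi|\le\pi/6$. Moreover $S:=|\sin\varphi|\le2$ and $|\cos\varphi|\le2$. Write $g=g(z)$, $g'=g(z')$ and $v=(|u_b|-2g)_+$. Since $\tau_b\ge v^2/2$, the real part of the $b$-th exponent is at most

$$-v^2S^2/4+2S(v+2g)g'\le4g'^2+8gg'.$$

Hence $|f|\le2e^{4g'^2+8gg'}$ on $\Sigma$.

*Smallness on the slit.* Put $s=r^{-1/2}$ and $A_\varphi=\{y:|F_a(\sin\varphi,y)|>\eta^{1/2}\}$ for $\varphi\in(0,s]$. By (5), $\gamma(A_\varphi)\le\eta^{1/2}$. For every $z\in\mathbb R^d$ let

$$Y(z)=\int\mathbf P_{Z'\sim\gamma}\big(z\sin\varphi+Z'\cos\varphi\in A_\varphi\big)\,d\mu_s(\varphi).$$

The Ornstein–Uhlenbeck operator with correlation $\varrho$ is a contraction from $L^2(\gamma)$ to $L^r(\gamma)$ when $\varrho^2\le1/(r-1)$ (Nelson 1973). Therefore $\|Y\|_{L^r(\gamma)}\le\eta^{1/4}$. Together with (5), this shows that

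$$Y(z)\le\tfrac18\qquad\text{and}\qquad g(z)^2\le\tfrac r4\log(1/\eta)$$

outside a set of Gaussian measure $(4k+1)\eta^{r/8}$.

*Conclusion.* Fix $z$ outside this set, with $\theta_a+z$ in the cell. A Gaussian $z'$ satisfies $\mu_s\{|f|\le\eta^{1/2}\}\ge1/2$ with probability at least $3/4$. It satisfies $g'^2\le2\log(8k)$ with probability at least $1/2$. Choose $z'$ with both properties. Lemma A.1 and the hypothesis on $\eta$ give

$$|F_a(1,z)|\le\exp\Big(C\log L+C\sqrt{r\log(1/\eta)\log L}\Big)\,\eta^{1/(40r^{3/2})}\le\frac w3\,\eta^{1/(80r^2)}.$$

Since $w\gamma_{\theta_a}\le p+q$, we obtain $|p-q|\le\frac13\eta^{1/(80r^2)}(p+q)$ at $\theta_a+z$. This implies the required ratio bound at that point. Finally $q\le\gamma_{\theta_a}$ on the cell, so the exceptional sets have total $q$-measure at most $2k(4k+1)\eta^{r/8}\le\eta^{r/10}$. ∎

## B PROOF OF Proposition 4.1

**Lemma B.1:** *If $p,q\in\mathfrak S_0$, every mean of $p$ lies within $\sqrt{8\log L}$ of a mean of $q$, and $\int p^2/q\le L^9$.*

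**Proof of Lemma B.1:** Let $\theta$ be a mean of $p$ at distance $R$ from the means of $q$. Since $\int\sqrt{\gamma_\theta\gamma_y}=e^{-|\theta-y|^2/8}$,

$$w/2\le w-2\varepsilon\le\int\min(w\gamma_\theta,q)\le ke^{-R^2/8}.$$

This is the first claim. It gives $\int\gamma_\theta^2/q\le e^{R^2}/w\le L^9$, and the second claim follows by convexity. ∎

In particular the parameters of $\mathfrak S_0$ form a compact set, and $\bar p$ is positive, continuous and integrable. On $\mathfrak S_0$ we have $\|p\|_{\mathcal F}\le1$ and $\|p-q\|_{\mathcal F}^2\le\|p-q\|_1$. Thus $\mathfrak S_0$ is a compact subset of the unit ball of $\mathcal F$.

Let $(y_a)$ be the means of $p_0$. The next proof integrates the square of a function that vanishes on them. A similar use of squares appears in Diakonikolas and Kane (2020).

**Lemma B.2:** *For every mean $\theta$ of every $p\in\mathfrak S_0$, there are real numbers $\beta_a$ with $\sum_a\beta_a=1$ and*

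$$\max_{1\le i\le d}\Big\|\sum_a\beta_a(\theta-y_a)_i\,\gamma_{y_a}\Big\|_1\le\delta:=\varepsilon^c. \tag{6}$$

**Proof of Lemma B.2:** *Localization.* Let $\rho$ be the mixing measure of $p$ minus that of $p_0$, and put $R_0^2=8\log(k^2/\varepsilon)$. The two mixtures have at most $2k-1$ means besides $\theta$. So there is $R\le2kR_0$ such that none lies at a distance in $(R,R+R_0]$ from $\theta$.

Let $\rho'$ be the restriction of $\rho$ to the closed ball of radius $R$ around $\theta$. Apply $|u|\le|u+v|+\min(|u|,|v|)$ to $u=\rho'*\gamma$ and $v=(\rho-\rho')*\gamma$. This gives

$$\|\rho'*\gamma\|_1\le\varepsilon+k^2e^{-R_0^2/8}=2\varepsilon.$$

Since $2\varepsilon<w$, the ball contains some $y_a$. We use only the $y_a$ in the ball.

*Duality.* Let $\delta_*\le R$ be the infimum of the left side of (6) subject to $\sum_a\beta_a=1$. For arbitrary $\beta$, that left side is at least $\delta_*|\sum_a\beta_a|$. The Hahn–Banach theorem in $(L^1)^d$ gives $\phi=(\phi_1,\dots,\phi_d)$ with

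$$\sum_i\|\phi_i\|_\infty\le1,\qquad \Big\langle\theta-y_a,\int\phi\,\gamma_{y_a}\Big\rangle=\delta_*\quad\text{for all $y_a$ in the ball}.$$

The function $h(y)=\delta_*-\langle\theta-y,\int\phi\,\gamma_y\rangle$ vanishes at these $y_a$ and equals $\delta_*$ at $\theta$. Hence $w\delta_*^2\le\int h^2\,d\rho'$.

*Bounding the square.* Put $\Xi(x,x')=\delta_*-\langle\theta-x,\phi(x')\rangle$. Then $h(y)=\int\Xi\,\gamma_y^{\otimes2}$, and $\int\Xi^2\gamma_y^{\otimes2}\le8R^2+2d$ for $y$ in the ball. Let $\Gamma=\int\gamma_y^{\otimes4}\,d\rho'(y)$. The average of four Gaussian observations is sufficient for their mean, so $\|\Gamma\|_1=\|\rho'*\gamma^{(1/4)}\|_1$. By Cauchy–Schwarz and Lemma A.2,

$$w\delta_*^2\le\int(\Xi\otimes\Xi)\,\Gamma\le\sqrt2\,(8R^2+2d)\,\|\Gamma\|_1^{1/2}\le L^C\varepsilon^c\log(1/\varepsilon).$$

Assumption 1 gives (6) after decreasing $c$. ∎

**Proof of Proposition 4.1:** For $1\le i\le d$, define a bilinear map on $L^1\times L^1$ by

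$$\mathcal D_i(f,g)(x)=-\int_0^1\!\!\iint f(x')g(x'')\,\big(\partial_i\gamma^{(2s(1-s))}\big)\big(x-sx'-(1-s)x''\big)\,dx'dx''ds.$$

Since $\|\partial_i\gamma^{(v)}\|_1=\sqrt{2/(\pi v)}$, integration in $s$ gives

$$\|\mathcal D_i(f,g)\|_1\le\sqrt\pi\,\|f\|_1\|g\|_1\le2\|f\|_1\|g\|_1.$$

The variances add up to $s^2+(1-s)^2+2s(1-s)=1$, so $\mathcal D_i(\gamma_\theta,\gamma_y)=-\int_0^1\partial_i\gamma_{s\theta+(1-s)y}\,ds$. Consequently

$$\gamma_\theta-\gamma_y=\sum_i(\theta-y)_i\,\mathcal D_i(\gamma_\theta,\gamma_y).$$

Let $V=\operatorname{span}(\gamma_{y_a})$, and take $\theta$ and $\beta$ as in Lemma B.2. Sum the last identity over $y=y_a$ with weights $\beta_a$. We obtain

$$\gamma_\theta=b+R\gamma_\theta,\qquad Rf=\sum_i\mathcal D_i(f,u_i),$$

where $b,u_i\in V$ and $\|u_i\|_1\le\delta$. The operator $R$ has norm at most $2d\delta\le1/2$ on $L^1$. Hence $\|b\|_1\le2$ and $\gamma_\theta=\sum_{r\ge0}R^rb$.

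By Auerbach's lemma, $V$ has a basis $(v_l)$ of at most $k$ unit vectors whose coordinate functionals have norm one. The operators $T_{il}=\mathcal D_i(\cdot,v_l)$ have norm at most $2$ and do not depend on $\theta$. Let $\mathcal W_r$ be the indexed family of all functions $T_{i_1l_1}\cdots T_{i_rl_r}v_l$. It has at most $k(kd)^r$ members, each of norm at most $2^r$. The function $R^rb$ is a combination of these members with coefficients bounded by $2\delta^r$. Set

$$E_j=\operatorname{span}\bigcup_{r<j}\mathcal W_r,\qquad H_j=2\sum_{r\ge j}\delta^r\sum_{f\in\mathcal W_r}|f|.$$

Then $\dim E_j\le(2kd)^j$, and Assumption 1 gives $\|H_j\|_1\le4k(2kd\delta)^j\le\varepsilon^{c_0j}$. Truncating the series approximates $\gamma_\theta$ pointwise within $H_j$. Averaging over the components of $p$ finishes the proof. ∎

## C PROOFS OF SECTION 4.2

### C.1 Uniform approximation

The next lemma uses a barycentric spanner (Awerbuch and Kleinberg 2008) to pass from finitely many mixtures to all of $\mathfrak S_0$.

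**Lemma C.1:** *Let $W\subset L^1$ be a finite-dimensional subspace, and let $r_p\in p+W$, $p\in\mathfrak S_0$, be bounded in $L^1$. For each $j\ge1$ there are $q_1,\dots,q_N\in\mathfrak S_0$, with $N\le\dim W+(2kd)^j$, such that every $p\in\mathfrak S_0$ satisfies*

$$|r_p|\le2\sum_{i\le N}|r_{q_i}|+(2N+1)H_j\quad\text{a.e.}$$

**Proof of Lemma C.1:** The functions $r_p-(p-e_p)$ form a bounded subset of $W+E_j$. Choose among them a basis of their span whose determinant, in absolute value, is at least half the supremum. By Cramer's rule, all of them have coordinates in $[-2,2]$ in this basis. Now use $|p-e_p|\le H_j$ for $p$ and for each basis element. ∎

In our applications $r_p(x)$ is continuous in the parameters of $p$, so a single null set serves for all $p$.

First take $r_p=p-p_0$ and $j=1$. This gives $\int\bar p\le1+Ckd\,\varepsilon^{c_0}\le2$. By Cauchy–Schwarz,

$$\|f\|_1\le\sqrt2\,\|f\|_{\mathcal F}\qquad(f\in\mathcal F). \tag{7}$$

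Next let $\Omega=\{H_J\le\bar p\}$. For $p\in\mathfrak S_0$,

$$\|p-e_p1_\Omega\|_{\mathcal F}^2\le\int_\Omega H_J^2/\bar p+\int_{\Omega^c}\bar p\le\|H_J\|_1.$$

So the Kolmogorov width of $\mathfrak S_0$ in dimension $(2kd)^J$ is at most $\varepsilon^{c_0J/2}$.

For a compact subset of the unit ball of a Hilbert space, the largest residual after $2N$ greedy steps is at most $\sqrt{2d_N}$, where $d_N$ is the width in dimension $N$ (DeVore et al. 2013, Corollary 3.3). Thus $\|p-P_mp\|_{\mathcal F}\le\sqrt2\,\varepsilon^{c_0J/4}$.

Let $\Psi=\sup_{p\in\mathfrak S_0}|p-P_mp|$. Lemma C.1 with $r_p=p-P_mp$, together with (7), gives

$$\|\Psi\|_1\le21(2kd)^J\varepsilon^{c_0J/4}\le\varepsilon^{c_0J/8}.$$

Our choice of $J$ ensures $\varepsilon^{c_0J}\le n^{-40}$. Therefore

$$\sup_{p\in\mathfrak S_0}\|p-P_mp\|_{\mathcal F}\le n^{-5},\qquad\|\Psi\|_1\le n^{-5}. \tag{8}$$

### C.2 Proof of Theorem 4.1(a)

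Condition on a pilot for which $\pi\in\mathfrak S_0$, and write $\Delta_p=\|p-\pi\|_{\mathcal F}$.

**Lemma C.2:** *Let $(g_p)_{p\in\mathfrak S_0}$ be measurable functions with $g_\pi=0$ and $|g_p-g_q|\le|p-q|/\bar p$. With probability at least $1-1/n$,*

$$|(\pi_n-\pi)g_p|\le C\big(\Delta_p\sqrt{D/n}+D/n\big)\qquad\text{for all }p\in\mathfrak S_0.$$

**Proof of Lemma C.2:** By Lemma B.1, the parameters of $\mathfrak S_0$ can be split into $e^{CD}$ cells in which the number of components is constant and each mean and weight varies by at most $h=n^{-5}$. Choose a representative $q$ in each cell, and let $b_q\le\bar p$ be the supremum of $|p-q|$ over the cell. For $|\theta-\theta'|\le h$,

$$|\gamma_{\theta'}(x)-\gamma_\theta(x)|\le\gamma_\theta(x)\big(e^{h|x-\theta|+h^2/2}-1\big).$$

Hence $\|b_q\|_1\le C(k+\sqrt d)h\le n^{-4}$, and $\|p-q\|_{\mathcal F}\le n^{-2}$ on the cell.

We have $|g_q|\le1$ and $\pi g_q^2\le\Delta_q^2$. The function $b_q/\bar p$ takes values in $[0,1]$ and has $\pi$-mean at most $n^{-4}$. Apply Bernstein's inequality to both functions, take a union bound over the cells, and use $|g_p-g_q|\le b_q/\bar p$. ∎

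By (3),

$$Q(p)-Q(\pi)=\tfrac12\|P_m(p-\pi)\|_{\mathcal F}^2-(\pi_n-\pi)\frac{P_m(p-\pi)}{\bar p}.$$

By (8) and Markov's inequality, $\pi_n(\Psi/\bar p)\le n^{-4}$ with probability at least $1-1/n$. On this event, with $f_p=(p-\pi)/\bar p$ and uniformly in $p$,

$$Q(p)-Q(\pi)=\tfrac12\Delta_p^2-(\pi_n-\pi)f_p+O(n^{-4}). \tag{9}$$

Lemma C.2 applied to $(f_p)$ then gives

$$Q(p)-Q(\pi)\ge\tfrac14\Delta_p^2-CD/n. \tag{10}$$

Thus $\Delta_{\hat\pi}^2\le CD/n$, and (7) proves (a). ∎

**Finite precision** By (3) and $m\le n$, all the features of all $n$ samples lie in $[-n^2,n^2]$ with probability at least $1-1/n$. Clip them to this range and round them to multiples of $n^{-5}$. On that event, $Q(p)-Q(\pi)$ changes by $O(n^{-4})$, so (9) still holds. The sum of the rounded features takes $O(m\log n)$ bits.

### C.3 Proof of Theorem 4.1(b)–(d)

**A set on which the densities nearly agree** Apply Lemma C.1 with $r_p=p-p_0$ and $j=J$, so that $N\le m\le n$. Apply Lemma A.3 to each pair $(q_i,p_0)$ with $\eta=\varepsilon$ and $r=600t$. This is allowed because $n_0\ge L^{C_0t^4}$, and each exceptional set has $p_0$-measure at most $n^{-20}$. Moreover $p_0\{H_J>n^{-2}p_0\}\le n^{-38}$.

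We obtain a set $G$ with $p_0(G^c)\le n^{-18}$ on which

$$\sup_{p\in\mathfrak S_0}|p/p_0-1|\le2m\,\varepsilon^{c/t^2}+3/n.$$

Since $\log m\le Ct\log L$, the factor $m$ is absorbed by decreasing $c$. There is therefore $\xi=n_0^{-c/t^2}\le1/4$ such that, for all $p\in\mathfrak S_0$,

$$(1-\xi)\bar p\le p\le\bar p\ \text{ on }G,\qquad p(G^c)\le(L^9n^{-18})^{1/2}\le n^{-8}. \tag{11}$$

The second bound uses Cauchy–Schwarz and Lemma B.1.

We set $\zeta=\sqrt\xi$. With $x=\log n_0/t^2\ge C_0t^2\log L$, we have $D=kd\,t^3x$ and $\xi=e^{-cx}$. Taking $C_0$ large thus ensures $C\xi D\le\zeta/2$ for each constant $C$ below.

**Proof of (b)** By Taylor's formula, $p\log(p/q)-p+q=(p-q)^2/(2u)$ for some $u$ between $p$ and $q$. Hence (11) gives

$$\int_G\big(p\log(p/q)-p+q\big)=\big(\tfrac12+O(\xi)\big)\|p-q\|_{\mathcal F}^2+O(n^{-8}). \tag{12}$$

The same integrand is nonnegative on $G^c$. By $\log u\le2\sqrt u$ and Lemma B.1, its integral there is at most $2\sqrt{L^9p(G^c)}+q(G^c)=O(n^{-3})$. Therefore

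$$\mathrm{KL}(p\|q)=\big(\tfrac12+O(\xi)\big)\|p-q\|_{\mathcal F}^2+O(n^{-3}). \tag{13}$$

Combining (13) with (3) and (8) proves (b). ∎

**Proof of (c)** The risk bound follows from (10) and (13). With probability at least $1-1/n$, all samples lie in $G$. In that case

$$\mathcal R(\pi_n,p)-\mathcal R(\pi_n,\pi)=\pi\big[1_G\log(\pi/p)\big]-(\pi_n-\pi)\big[1_G\log(p/\pi)\big].$$

By (11) and (12), the first term equals $(\frac12+O(\xi))\Delta_p^2+O(n^{-8})$.

For the second term, note that $u\mapsto\log u-u/\bar p$ has derivative in $[0,2\xi/\bar p]$ on $[(1-\xi)\bar p,\bar p]$. So Lemma C.2 applies to

$$g_p=1_G\,\frac{\log(p/\pi)-f_p}{2\xi}.$$

Also $(\pi_n-\pi)(1_{G^c}f_p)=O(n^{-8})$. Comparing with (9), we find that for all $p\in\mathfrak S_0$,

$$\big|[\mathcal R(\pi_n,p)-\mathcal R(\pi_n,\pi)]-[Q(p)-Q(\pi)]\big|\le C\xi\big(\Delta_p^2+D/n\big). \tag{14}$$

With (13), this is the stated inequality.

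By (10) and (14), a minimizer $\tilde\pi$ of the empirical risk on $\mathfrak S_0$ also satisfies $\Delta_{\tilde\pi}^2\le CD/n$. Apply (14) to $\hat\pi$ and $\tilde\pi$, and use $Q(\hat\pi)\le Q(\tilde\pi)$. This gives $n[\mathcal R(\pi_n,\hat\pi)-\mathcal R(\pi_n,\tilde\pi)]\le C\xi D\le\zeta$. ∎

**Proof of (d)** Draw $\pi$ from the prior. Let $\Pi_0$ be the posterior given the subsample, so that the full posterior is $\Pi\propto e^{-n\mathcal R(\pi_n,\cdot)}\Pi_0$. With the constant of (10), define

$$\hat{\mathfrak S}=\{p\in\mathfrak S_0:Q(p)\le Q(\hat\pi)+CD/n\},\qquad\hat\Pi\propto1_{\hat{\mathfrak S}}\,e^{-nQ}\,\Pi_0.$$

If the normalizing constant vanishes, set $\hat\Pi=\Pi_0$. Both objects depend on the data only through the subsample and the sketch.

The events used above hold together with probability at least $1-C/n_0$. On them, (10) shows that $\pi\in\hat{\mathfrak S}$ and that $\Delta_p^2\le CD/n$ throughout $\hat{\mathfrak S}$. By (14), the function $n(\mathcal R(\pi_n,\cdot)-Q)$ then oscillates by at most $\zeta$ on $\hat{\mathfrak S}$. So $\hat\Pi$ is within $\zeta$ of $\Pi(\cdot\mid\hat{\mathfrak S})$ in total variation. Finally, $\mathbf E\,\Pi(\hat{\mathfrak S}^c)=\mathbf P(\pi\notin\hat{\mathfrak S})\le C/n_0$. ∎

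### C.4 Proof of Corollary 4.1

(a) The proofs of Theorem 4.1(a)–(c) only require a pilot that is independent of the sketched samples and satisfies $\|p_0-\pi\|_1\le n_0^{-1/3}$. Given such a pilot, they fail with probability at most $C/n$.

Starting from $n$, iterate $N\mapsto\lceil\sqrt N\rceil$ until the first value below $L^{32C_0}$. List the values as $N_0<\dots<N_r=n$. Then $N_0\ge L^{16C_0}$ and $r=O(\log\log n)$.

Use $N_0$ samples for the first pilot. At stage $j$, sketch $N_j$ fresh samples with $n_0=N_{j-1}$, so that $t\le2$. The output has error at most $C\sqrt{kd\log N_j/N_j}\le N_j^{-1/3}$ and serves as the next pilot. The total failure probability is at most $C\sum_j1/N_j\le L^{-10}$.

(b) Let $\mathbf G$ have $m'=\lceil CD\rceil$ rows and i.i.d. $\mathcal N(0,1/m')$ entries. With probability at least $1-C/n$, we have $\|\mathbf G\|_F\le n$ and

$$\|\mathbf G\mathcal A_m(q-\pi)\|\ge\tfrac12\|\mathcal A_m(q-\pi)\|$$

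for all representatives $q$ in Lemma C.2, by the chi-squared tail bound. This inequality extends to all of $\mathfrak S_0$ with additive error $2/n$.

The minimizer for the projected sketch satisfies $\|\mathbf G\mathcal A_m(\hat\pi-\pi)\|\le2\|\mathbf G\mathcal A_m(\pi_n-\pi)\|$. By (3), the right side has mean square at most $4m/n$. Markov's inequality and Theorem 4.1(b) give excess risk at most $Cm/(\delta n)$. ∎

## D PROOF OF Theorem 5.1

We hide two moment-matched mixtures in a random plane, in the spirit of Diakonikolas et al. (2017). The additivity of the sketch lets us remove the part they share.

**Step 1: two polygons.** Let $U\in\mathbb R^{d\times2}$ be a uniformly random orthonormal frame, and let $(\varrho,\phi)$ be the polar coordinates of $U^\top x$. Define $r$ by

$$\eta:=\alpha(r/2)^\ell/\ell!=3\Lambda/\sqrt n.$$

By (4), both $\alpha^2r^4n_0$ and $r^2\log n$ are smaller than any prescribed absolute constant, and $\ell\le\log n$.

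Let $\nu_+$ be uniform on the $\ell$ points of radius $r$ and angles $2\pi j/\ell$ in the plane of $U$. Let $\nu_-$ be its rotation by $\pi/\ell$. Put

$$p_\pm=(1-\alpha)\gamma+\alpha\,\nu_\pm*\gamma\in\mathfrak S,\qquad h=\frac{p_+-p_-}{\gamma}=\alpha e^{-r^2/2}\int e^{\langle x,\theta\rangle}d(\nu_+-\nu_-)(\theta).$$

Test against $\cos\ell\phi$, and use the bound $I_\ell(x)\ge(x/2)^\ell/\ell!$ for the modified Bessel function. This gives

$$\|p_+-p_-\|_1\ge2\alpha e^{-r^2/2}\,\mathbf E_\gamma I_\ell(r\varrho)\ge\eta.$$

A scheme with the assumed accuracy therefore distinguishes $p_+$ from $p_-$. For every $U$, the laws of its observations under these two mixtures are at total variation distance at least $1/3$.

**Step 2: the subsample.** The measures $\nu_\pm$ are centered, so

$$\chi^2(p_\pm\|\gamma)\le\alpha^2(e^{r^2}-1-r^2)\le\alpha^2r^4.$$

Under either hypothesis, we may thus replace the subsample by one drawn from $\gamma$, at a cost of $1/100$ in total variation. The map $\Phi$ is then independent of $U$, and we condition on the subsample and the seed. For a contradiction, it suffices to show that the two laws of the sketch are at distance at most $1/10$ on average over $U$.

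**Step 3: removing the common part.** Let $T=4\sqrt{\log n}$, so that $rT\le1$, and put $s_U=h\,1_{\{\varrho\le T\}}$. The moments of $\nu_+$ and $\nu_-$ agree below degree $\ell$. Expanding the exponential gives

$$|s_U|\le M:=6(2T)^\ell\eta,\qquad A:=nM^2=324\,\Lambda^2(64\log n)^\ell.$$

Set $\vartheta=(16\ell/d)^{\ell/2}$. Since $\ell\le\log n$, the theorem follows from

$$B\ge c\min\big(n/A^3,\ 1/(A\vartheta)\big). \tag{15}$$

As $B\ge1$, we may assume that $n/A^3$ is large. In particular $M\le1$.

The function $s_U$ changes sign under rotation by $\pi/\ell$. It is therefore orthogonal in $L^2(\gamma)$ to all polynomials of degree less than $\ell$, and $\gamma(1\pm s_U)$ are densities. Write

$$p_\pm=\tfrac12\gamma(1\pm s_U)+\tfrac12q_\pm.$$

On $\{\varrho\le T\}$, both $q_+$ and $q_-$ equal $p_++p_--\gamma\ge0$. Elsewhere $q_\pm=2p_\pm-\gamma\ge0$. Hence $q_+$ and $q_-$ are densities at distance at most $2p_+(\varrho>T)\le2n^{-2}$.

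Condition on which samples come from $q_\pm$. Up to a total variation error $2/n$, these samples add to the sketch an independent term with the same law under both hypotheses. It remains to compare sketches of $N\le n$ samples from $\gamma(1+s_U)$ and from $\gamma(1-s_U)$. We compare each with the sketch of $N$ samples from $\gamma$.

**Step 4: the information in one block.** Let $U'$ be an independent copy of $U$. The Hermite expansion of $s_U$ starts at degree $\ell$, so

$$|\langle s_U,s_{U'}\rangle_{L^2(\gamma)}|\le M^2\|U^\top U'\|_{\mathrm{op}}^\ell.$$

The operator norm is at most twice the largest of the four entries in absolute value. Each entry has $2\ell$-th moment at most $(2\ell/d)^\ell$. Thus

$$\mathbf E\langle s_U,s_{U'}\rangle_{L^2(\gamma)}^2\le M^4\vartheta^2. \tag{16}$$

Let $X_1,\dots,X_b$ be i.i.d. from $\gamma$, and let $S$ be their sketch. We claim that

$$\mathbf E_U\,\mathbf E\Big(\mathbf E\Big[\sum_is_U(X_i)\,\Big|\,S\Big]\Big)^2\le2BM^2(4+2b\vartheta). \tag{17}$$

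We use the supersample construction of Steinke and Zakynthinou (2020). Write $X_i=Y_i^{\sigma_i}$, where the $Y_i^\pm$ are i.i.d. from $\gamma$ and the $\sigma_i$ are independent uniform signs. Regard $v_i:U\mapsto s_U(Y_i^+)-s_U(Y_i^-)$ as a vector in $L^2(U)$, and let $\mathbf V$ be the Gram matrix of these vectors.

The unused points are independent of $S$, and $s_U$ is centered. So the left side of (17) equals $\mathbf E\|\mathbf E[\sum_i\sigma_iv_i\mid S]\|^2$. By Jensen's inequality, it is at most

$$\mathbf E\Big[\|\mathbf V\|_{\mathrm{op}}\sum_i\mathbf E[\sigma_i\mid S,Y]^2\Big].$$

For each fixed $Y$, Pinsker's inequality and the independence of the signs bound the mean of the inner sum by $2\sum_iI(\sigma_i;S)\le2I(\sigma;S)\le2B$. The diagonal entries of $\mathbf V$ are at most $4M^2$. By (16), its off-diagonal part has expected Frobenius norm at most $2bM^2\vartheta$. This proves (17).

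If $bM^2\le1$, the likelihood ratio $\prod_i(1\pm s_U(X_i))$ equals $1\pm\sum_is_U(X_i)$ plus a remainder of mean square at most $b^2M^4$. The likelihood ratio of $S$ is its conditional expectation given $S$. On average over $U$, the $\chi^2$ divergence of the law of $S$ under $\gamma(1\pm s_U)$ from its law under $\gamma$ is therefore at most

$$C\big(BM^2(1+b\vartheta)+b^2M^4\big).$$

**Step 5: adding the blocks.** Take $b=\lfloor c_1n/A^2\rfloor\ge1$, where $c_1$ is a small absolute constant. Split the $N$ samples into at most $2n/b$ blocks of size at most $b$. The full sketch is the sum of the independent block sketches. Its average KL divergence from the sketch under $\gamma$ is thus at most

$$CA\Big(\frac Bb+B\vartheta+\frac{bA}{n}\Big)\le C\Big(\frac{BA^3}{c_1n}+BA\vartheta+c_1\Big).$$

Choose $c_1$ small, and then the constant in (15) smaller still. If (15) fails, this divergence is at most $10^{-4}$ under both hypotheses. Pinsker's inequality and Step 3 then put the two laws of the sketch at average distance less than $1/10$, which is the contradiction sought in Step 2. ∎
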